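# On the ordinal characterization of generalized row sum and least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking method is result consistent if the relative ranking of two objects survives the addition of tournaments with the same schedule. It is self-consistent if better results against stronger opponents lead to a higher position. The paper derives generalized row sum and least squares from ordinal axioms built around these two properties. Throughout, results are real numbers and the comparison multigraph is connected. First, fix a schedule where all objects have the same number of comparisons and no pair meets twice. A weak form of result consistency, self-consistency, symmetry and continuity leave a one-parameter family of rules, which a Condorcet loser condition reduces to generalized row sum and least squares. Second, when the set of objects may vary, adding a replication invariance extends this characterization to all connected ranking problems, with a single parameter. Third, on the latter domain, least squares is the only method satisfying result consistency, self-consistency and bridge player independence.

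***JEL* classification number:** D71

***AMS* classification number:** 05C50, 15A06, 91B14

## 1 Introduction

When objects are compared with different opponents, two wishes come into conflict. The ranking should reflect the strength of the opponents, and it should behave additively when tournaments are combined.

Csató (2015) has shown that unrestricted additivity, together with neutrality and symmetry, makes the performance of the opponents irrelevant. Later Csató (2019a, 2019b) derived impossibility theorems involving *self-consistency*, the axiom of Chebotarev and Shamis (1997) that formalizes the first wish. The 2015 paper also offers a way out. *Result consistency* demands additivity only for tournaments with the same schedule, and it holds for least squares and for generalized row sum with a suitably scaled parameter. That paper names characterization as the eventual aim of the analysis.

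This paper gives three characterizations. Each assumes real-valued results and a connected comparison multigraph.

- **A single Swiss schedule** (Theorem 1). Suppose that every object has the same number of comparisons and no pair meets twice. Averaging consistency (a weakening of result consistency), self-consistency, symmetry and continuity hold exactly for an explicit one-parameter family of rules. If an object losing to all of its opponents cannot come first, only generalized row sum and least squares remain.
- **Generalized row sum** (Theorem 2). On all connected problems, with a variable set of objects, replace symmetry by invariance under the replication of objects. The five axioms then characterize generalized row sum with a fixed parameter, together with its limit, least squares.
- **Least squares** (Theorem 3). On the same domain, least squares is the unique method satisfying result consistency, self-consistency and bridge player independence. All three axioms come from the literature. Neutrality, symmetry and continuity are not assumed.

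Every axiom refers only to the order of the objects. The ratings, their linearity and the Laplacian matrix all emerge from the proofs.

Earlier derivations of these methods are cardinal or need complete comparisons. Chebotarev (1989, 1994) obtains generalized row sum from an assumed implicit form of the ratings and from agreement with the score on complete data. Chebotarev and Shamis (1998) prove that a cardinal version of self-consistency is equivalent to a monotone implicit form, which covers many nonlinear procedures. Brozos-Vázquez et al. (2008) single out a ranking of least squares type by its consistency with a given linear rating function. Young (1974), Nitzan and Rubinstein (1981) and Csató (2018) use ordinal axioms for complete comparisons, where both methods reduce to the score. For incomplete comparisons, fair bets has been characterized (Slutzki and Volij, 2005), while González-Díaz et al. (2014), Csató (2017) and Csató and Tóth (2020) support generalized row sum or least squares by verifying their properties. We know of no earlier ordinal characterization of either method for incomplete comparisons.

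Several tools are borrowed. The passage from additivity to separating hyperplanes follows Smith (1973) and Young (1975). The hyperplanes are assembled into ratings as in Gilboa and Schmeidler (2003), but the linear independence that they obtain from a diversity axiom is deduced here from self-consistency. Section 4.2 uses the maximum principle for harmonic functions and the splitting of results into a gradient and a circulation (see Jiang et al., 2011). Its auxiliary objects are in the spirit of Altman and Tennenholtz (2005).

Section 2 introduces the model, the methods and the axioms. Section 3 deals with a single Swiss schedule, and Section 4 with the general domain. Section 5 summarizes the findings.

## 2 Preliminaries

### 2.1 Notations

A *ranking problem* is a triple $(N,A,M)$. Here $N$ is a set of $n\ge1$ objects drawn from an infinite universe. The *matches matrix* $M=(m_{ij})$ is symmetric, with nonnegative integer entries and zero diagonal. The *results matrix* $A=(a_{ij})$ is real and skew-symmetric, with $|a_{ij}|\le m_{ij}$.

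The pair $(N,M)$ is the *schedule*. It is identified with the multigraph $G$ having $m_{ij}$ edges between $i$ and $j$. **All schedules are assumed to be connected.**

The *opponent multiset* $O_i$ contains $m_{ik}$ copies of each object $k$, and $d_i=|O_i|$. For $k\in O_i$, the result per comparison is $\bar a_{ik}=a_{ik}/m_{ik}$. The Laplacian matrix is $L=\operatorname{diag}(d_i)-M$. The all-ones vector is $\mathbf e$, and $\mathbf e^\perp$ is the space of vectors with zero sum.

A schedule is *unweighted* if $m_{ij}\le1$ for all $i,j$. It is called *Swiss* if it is unweighted and $d_i=d\ge1$ for all $i$. Thus Swiss schedules are the connected regular simple graphs with at least two vertices. The complete graphs among them are *round-robin*.

A *ranking method* assigns a weak order $\succeq$ on $N$ to every ranking problem. A *rule* does the same for the problems with one given schedule. A ranking is *flat* if all objects are tied.

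Some standard facts on blocks will be needed. A connected simple graph with a cut vertex has at least two leaf blocks. A leaf block without its cut vertex will be called an *end*. Ends are disjoint. Each induces a connected subgraph, contains no cut vertex, and has exactly one neighbour outside itself. An end containing a vertex of degree $\delta$ has at least $\delta$ vertices. Deleting one vertex from each of two different ends leaves the graph connected.

### 2.2 Ranking methods

**Definition 1.** *Score*: $\mathbf s=A\mathbf e$.

The results $a_{ij}=m_{ij}(\pi_i-\pi_j)$ give $\mathbf s=L\boldsymbol\pi$. Hence, on any schedule, the score vectors fill a neighbourhood of the origin in $\mathbf e^\perp$.

**Definition 2.** *Laplacian rating*: if $-\mu$ is not a positive eigenvalue of $L$, then $\mathbf z(\mu)$ is the unique solution of
$$(L+\mu I)\mathbf z=\mathbf s,\qquad \mathbf e^\top\mathbf z=0 .$$

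The *least squares* rating is $\mathbf q=\mathbf z(0)$. The *generalized row sum* with parameter $\varepsilon>0$ solves $(I+\varepsilon L)\mathbf x=(1+\varepsilon mn)\mathbf s$, where $m=\max m_{ij}$. It is a positive multiple of $\mathbf z(1/\varepsilon)$. Ratings are identified with the rankings they induce.

**Lemma 1.** *Fix a schedule with $n\ge3$, and let $H,H'$ be invertible linear maps of $\mathbf e^\perp$. If $H^{-1}\mathbf s$ and $H'^{-1}\mathbf s$ define the same rule, then $H'$ is a positive multiple of $H$. In particular, different values of $\mu$ give different rules on a Swiss schedule that is not round-robin.*

*Proof.* Call the two ratings $\mathbf x$ and $\mathbf x'$. Nonzero linear functions with the same signs are proportional, so $x'_i-x'_j=c_{ij}(x_i-x_j)$ with $c_{ij}>0$. For distinct $i,j,k$, the functions $x_i-x_j$ and $x_j-x_k$ are linearly independent. Adding them gives $c_{ij}=c_{jk}=c_{ik}$, so all the factors are equal.

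If $L+\mu I$ and $L+\mu'I$ are proportional on $\mathbf e^\perp$ and $\mu\ne\mu'$, then $L$ is scalar on $\mathbf e^\perp$. All off-diagonal entries of $L$ are then equal. ∎

### 2.3 Axioms

**Definition 3.** *Result consistency* ($RCS$) (Csató, 2015): if $i\succeq j$ in both $(N,A,M)$ and $(N,A',M)$, then $i\succeq j$ in $(N,A+A',2M)$. The conclusion is strict if either premise is strict.

**Definition 4.** *Averaging consistency* ($AC$): the same implication holds with $(N,(A+A')/2,M)$ in place of $(N,A+A',2M)$.

$AC$ is the part of result consistency that can be stated on one schedule.

**Lemma 2.** *$RCS$ holds if and only if $AC$ holds and $(N,A,M)$ always has the same ranking as $(N,2A,2M)$.*

*Proof.* $RCS$ with $A'=A$ gives the invariance under doubling. Given this invariance, Definitions 3 and 4 coincide. ∎

**Definition 5.** *Self-consistency* ($SC$) (Chebotarev and Shamis, 1997): let $i\ne j$, and let $g:O_i\to O_j$ be a bijection such that $\bar a_{ik}\ge\bar a_{jg(k)}$ and $k\succeq g(k)$ for all $k\in O_i$. Then $i\succeq j$. If at least one of these relations is strict, then $i\succ j$.

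The strength of an opponent is measured by the ranking itself. The axiom is silent if $d_i\ne d_j$.

**Definition 6.** *Symmetry* ($SYM$) (González-Díaz et al., 2014): the ranking is flat if $A=0$.

**Definition 7.** *Continuity* ($CON$): on each schedule, the set of results matrices with $i\succeq j$ is closed for all $i,j$.

**Definition 8.** *Condorcet loser condition* ($CL$): if $n\ge2$ and $a_{ik}<0$ for all $k\in O_i$, then some object is ranked strictly above $i$.

The last two axioms connect problems with different sets of objects.

**Definition 9.** *Replication invariance* ($RI$): call a problem a *replica* of $(N,A,M)$ if its objects are partitioned into nonempty classes $C_i$, $i\in N$, with the following properties. All results within a class are zero. For $i\ne j$, each member of $C_i$ has altogether $m_{ij}$ comparisons with members of $C_j$, each with result $\bar a_{ij}$. The axiom requires that, for $v\in C_i$ and $w\in C_j$, we have $v\succeq w$ in the replica if and only if $i\succeq j$ in the original problem.

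**Definition 10.** *Bridge player independence* ($BPI$) (González-Díaz et al., 2014): let $N=N_1\cup N_2$ and $N_1\cap N_2=\{b\}$, with no comparison between $N_1\setminus\{b\}$ and $N_2\setminus\{b\}$. Then the objects of $N_1$ are ordered as in the subproblem on $N_1$.

**Lemma 3.** *Wherever it is defined, $\mathbf z(\mu)$ satisfies $AC$, $SYM$, $CON$ and $RI$. It satisfies $SC$ if $\mu>-d_i$ for all $i$, and $CL$ if $\mu\ge0$. Least squares also satisfies $RCS$ and $BPI$.*

*Proof.* The first three properties follow from linearity in $A$. The classes of a replica have equal sizes, since $|C_i|m_{ij}=|C_j|m_{ij}$ and $G$ is connected. Giving the rating $z_i$ to all members of $C_i$ therefore solves the equations of the replica.

For a bijection $g:O_i\to O_j$,
$$(d_i+\mu)(z_i-z_j)=s_i-s_j+\sum_{k\in O_i}(z_k-z_{g(k)}),\tag{1}$$
which gives $SC$. A top object $i$ has $z_i\ge0$ and $(L\mathbf z)_i\ge0$, so $s_i\ge0$ if $\mu\ge0$. This gives $CL$.

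Doubling does not change $\mathbf q$, so Lemma 2 gives $RCS$. For $BPI$, shift the least squares ratings of the two subproblems so that they agree at $b$. Together they solve $L\mathbf q=\mathbf s$. ∎

For a given schedule, let $V$ be the vector space of skew-symmetric matrices with $a_{ij}=0$ whenever $m_{ij}=0$.

**Lemma 4.** *A rule satisfying $AC$ and $SYM$ extends to $V$ so that $A$ and $A/2$ always have the same ranking. The extension is additive: $i\succeq j$ at $A$ and at $A'$ implies $i\succeq j$ at $A+A'$, strictly if either premise is strict.*

*Proof.* Averaging a results matrix $A$ with $0$ shows that $A$ and $A/2$ have the same ranking. Give any $A\in V$ the ranking of $2^{-p}A$ for large $p$. Additivity follows from $AC$. ∎

## 3 The case of a single Swiss schedule

In Sections 3.1–3.3, a Swiss schedule $G$ of degree $d$ is fixed, together with a rule satisfying $AC$, $SC$, $SYM$ and $CON$. The rule is extended to $V$ by Lemma 4. The extension still satisfies $SC$ and $CON$, because any bounded subset of $V$ becomes feasible after division by a power of two.

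A *form* is a linear function on $V$. For an edge $ik$, the coefficient of $a_{ik}$ in a form $u$ is denoted by $[u]_{ik}=-[u]_{ki}$. The scores $s_i$ are forms with zero sum. They span a space $S$ of dimension $n-1$, which is also spanned by their differences.

### 3.1 Linear ratings

The following variant of Farkas' lemma is standard.

**Lemma 5.** *Suppose that $\varphi_1,\dots,\varphi_p\ge0$ implies $\ell\ge0$ for the forms $\varphi_t$ and $\ell$, strictly if some $\varphi_t>0$. Then $\ell$ is a combination of $\varphi_1,\dots,\varphi_p$ with all coefficients positive.*

*Proof.* Farkas' lemma gives $\ell=\sum c_t\varphi_t$ with $c_t\ge0$. The inequalities $\varphi_t\ge0$ and $-\ell\ge0$ imply $-\sum\varphi_t\ge0$. A second application gives $c\ell=\sum(1+c'_t)\varphi_t$ with $c,c'_t\ge0$. Add the two identities. ∎

**Lemma 6.** *There are forms $\ell_{ij}=-\ell_{ji}$ such that $i\succeq j$ at $A$ if and only if $\ell_{ij}(A)\ge0$.*

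*Proof.* The set $K=\{A\in V:i\succeq j\}$ is closed, contains $0$, and is stable under addition and halving. It is therefore a convex cone.

By additivity and $SYM$, $i\succeq j$ at $A$ excludes $i\succ j$ at $-A$, and likewise with $i$ and $j$ exchanged. So $j\succeq i$ holds exactly on $-K$, and $K\cup(-K)=V$.

If $K=V$, take $\ell_{ij}=0$. Otherwise some nonzero form $\ell_{ij}$ is nonnegative on $K$. Then $\ell_{ij}(A)>0$ implies $-A\notin K$, hence $A\in K$. Since $K$ is closed, $K=\{\ell_{ij}\ge0\}$. ∎

Let $W$ be the span of these forms. By transitivity and Lemma 5, $\ell_{ij}$ is a positive combination of $\ell_{ir}$ and $\ell_{rj}$. Hence, for any $r$, the $n-1$ forms $\ell_{kr}$, $k\ne r$, span $W$.

Now apply Lemma 5 to $SC$. For each $i\ne j$ and each bijection $g:O_i\to O_j$, we can fix an identity
$$\ell_{ij}=u^g_{ij}+\sum_{k\in O_i}\beta_k\ell_{kg(k)},\qquad u^g_{ij}=\sum_{k\in O_i}\alpha_k\left(a_{ik}-a_{jg(k)}\right).\tag{2}$$
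The coefficients $\alpha_k,\beta_k$ are positive and may depend on $i$, $j$ and $g$.

The form $u=u^g_{ij}$ belongs to $W$. It has $[u]_{ik}>0$ for $k\in O_i$ and $[u]_{lj}>0$ for $l\in O_j$. Its coefficients are zero on the edges meeting neither $i$ nor $j$.

**Lemma 7.** *Suppose that $r$ is not a cut vertex. For every $k\ne r$, let $u_k$ be any one of the forms $u^g_{kr}$. Then the $u_k$ form a basis of $W$. In particular, $\dim W=n-1$.*

*Proof.* Suppose that $\sum\lambda_ku_k=0$. On an edge $kl$ of $G-r$ this reads $\lambda_k[u_k]_{kl}=\lambda_l[u_l]_{lk}$, and both brackets are positive. As $G-r$ is connected, the $\lambda_k$ are all positive, all negative or all zero. On an edge $lr$ every $[u_k]_{lr}$ is positive, so they are all zero. Finally, $\dim W\le n-1$ was shown above. ∎

**Proposition 1.** *There are forms $x_i$, $i\in N$, such that each $\ell_{ij}$ is a positive multiple of $x_i-x_j$. Every form in $W$ has a unique expansion $\sum h_kx_k$ with $\sum h_k=0$.*

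*Proof.* Fix $r$. By Lemma 7, the forms $\ell_{kr}$, $k\ne r$, are independent. For distinct $k,l\ne r$, the form $\ell_{kl}$ is a positive multiple of $\ell_{kr}-\lambda_{kl}\ell_{lr}$ for a unique $\lambda_{kl}>0$. For distinct $p,k,l\ne r$, the form $\ell_{pl}$ is a combination of $\ell_{pk}$ and $\ell_{kl}$, which forces $\lambda_{pl}=\lambda_{pk}\lambda_{kl}$.

Fix $p\ne r$, and put $x_r=0$, $x_p=\ell_{pr}$ and $x_k=\lambda_{pk}\ell_{kr}$ for the other objects. Both claims follow. ∎

From now on we rescale so that $\ell_{ij}=x_i-x_j$.

### 3.2 Dependence on the scores

Call a pair $(i,j)$ *rigid* if $u^g_{ij}$ is a positive multiple of $s_i-s_j$ for every $g$. In this case $s_i-s_j\in W$.

**Lemma 8.** *If $d\ge3$ and $G-\{i,j\}$ is connected, then $(i,j)$ is rigid.*

*Proof.* Call $g$ *proper* if $i$ and $j$ are not adjacent or $g(j)=i$. Since $i$ has an opponent other than $j$, the vertex $j$ is not a cut vertex. Take a basis $(u_k)$ from Lemma 7 with $r=j$, choosing $u_i$ from a proper bijection.

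For an arbitrary $g$, write
$$u=u^g_{ij}=\lambda_iu_i+w,\qquad w=\sum_{k\ne i,j}\lambda_ku_k .$$
Both $u$ and $u_i$ have zero coefficients on $G-\{i,j\}$. As in Lemma 7, the $\lambda_k$ with $k\ne i,j$ have a common sign $\sigma\in\{-1,0,1\}$. Consequently all the numbers
$$[w]_{ik}\quad(k\in O_i\setminus\{j\}),\qquad[w]_{jl}\quad(l\in O_j\setminus\{i\})\tag{3}$$
have sign $-\sigma$.

Let $g$ be proper. The coefficients of $u$ in the positions (3) sum to zero, and so do those of $u_i$. Hence $\sigma=0$, and $u$ is a positive multiple of $u_i$. A proper bijection can send any $k\in O_i\setminus\{j\}$ to any $l\in O_j\setminus\{i\}$. Therefore
$$[u_i]_{ik}=-[u_i]_{jl}\quad\text{for all such }k,l.\tag{4}$$
If $i$ and $j$ are not adjacent, this completes the proof.

Otherwise take any $g$ that is not proper. As $d\ge3$, some $k\in O_i\setminus\{j\}$ has $l=g(k)\ne i$. Then $[u]_{ik}+[u]_{jl}=0$, so (4) gives $[w]_{ik}+[w]_{jl}=0$. Again $\sigma=0$, and $u$ is a positive multiple of $u_i$.

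For this $g$ we have $\alpha_k=[u]_{ik}$ for all $k\in O_i\setminus\{j\}$, and $\alpha_j=-[u]_{jg(j)}$. By (4), all these coefficients are equal. So $u$, and hence $u_i$, is a positive multiple of $s_i-s_j$. ∎

Cut vertices need a separate argument.

**Lemma 9.** *Let $d\ge3$, and let $B$ be an end of $G$. There are adjacent objects $r,h\in B$, with all their opponents in $B$, such that $(i,r)$ is rigid for every $i\notin B$.*

*Proof.* The outside neighbour $c$ of $B$ has at most $d-1$ opponents in $B$. The graph $G[B]$ has minimum degree at least $d-1$, so it has at least $d$ non-cut vertices. Indeed, it either has no cut vertex, or it has two ends with at least $d-1$ vertices each.

Choose a non-cut vertex $r$ of $G[B]$ that is not adjacent to $c$. Among the $d$ opponents of $r$, choose $h$ not adjacent to $c$.

Take the basis of Lemma 7 for a vertex $r'$ of another end. For $k\in B$, Lemma 8 shows that $u_k$ is a multiple of $s_k-s_{r'}$. For $k\notin B$, the form $u_k$ involves no edge of $G[B]$. So every form in $W$ vanishes on the unit circulation along any cycle of $G[B]$.

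Any two edges at $r$ lie on such a cycle. Evaluating $u^g_{ir}$ on it shows that the two corresponding coefficients $\alpha_k$ are equal. Thus all the $\alpha_k$ are equal. ∎

**Proposition 2.** *$W=S$.*

*Proof.* The case $d=1$ is trivial, since $\dim V=1$.

Let $d=2$, and number the objects along the cycle $G$. As $\dim V=n$, some $A\ne0$ is annihilated by $W$. Put $t_k=a_{k,k+1}$, and choose $i$ with $t_i$ maximal. For $j=i+1$ and $g(k)=k+1$,
$$0=u^g_{ij}(A)=\alpha_{i+1}(t_i-t_{i+1})+\alpha_{i-1}(t_i-t_{i-1}).$$
So $t_{i-1}$ and $t_{i+1}$ are maximal too, and all the $t_k$ are equal. Both $W$ and $S$ are therefore the annihilator of $A$.

Let $d\ge3$. The dimensions agree, so it suffices to link any two objects by a chain of rigid pairs. If $G$ has a cut vertex, apply Lemma 9 to two ends: every object lies outside at least one of them.

Suppose that $G$ has no cut vertex. By Lemma 8, only pairs with $G-\{i,j\}$ disconnected remain. Every component of this graph is adjacent to both $i$ and $j$. Let $K_1,K_2$ be two of them.

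The vertices of $K_1$ have degree at least two in $G[K_1\cup\{j\}]$. This graph either has no cut vertex or has an end avoiding $j$, so at least two of its non-cut vertices lie in $K_1$. Choose one of them, $r_1$, so that $i$ has an opponent in $K_1\setminus\{r_1\}$. Choose a non-cut vertex $r_2\in K_2$ of $G[K_2\cup\{i\}]$.

Deleting any one of the pairs $\{i,r_1\}$, $\{r_1,r_2\}$, $\{r_2,j\}$ leaves $G$ connected. Lemma 8 gives the required chain. ∎

Thus the results affect the ranking only through the score vector. It does not matter against which opponents the points were collected.

### 3.3 The weight of the opponents

Put $y_i=\sum_{k\in O_i}x_k$ and $U_{ij}=O_i\setminus(O_j\cup\{j\})$. Call $g:O_i\to O_j$ *standard* if it fixes the common opponents and sends $j$ to $i$ when these two are adjacent. Such a bijection maps $U_{ij}$ onto $U_{ji}$.

If $g$ is standard and $u^g_{ij}$ is a positive multiple of $s_i-s_j$, then (2) can be rearranged, with new coefficients, as
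$$s_i-s_j=\gamma(x_i-x_j)-\sum_{k\in U_{ij}}\beta_k\left(x_k-x_{g(k)}\right),\qquad\gamma,\beta_k>0.\tag{5}$$

**Lemma 10.** *(a) If $(i,j)$ is a rigid pair of nonadjacent objects, then there are $\gamma,\beta>0$, possibly depending on the pair, such that*
$$s_i-s_j=\gamma(x_i-x_j)-\beta(y_i-y_j).\tag{6}$$

*(b) If neither $i$ nor $j$ is a cut vertex, then (5) holds for some standard $g$. One value $g(k)=l$ may be prescribed, provided that $k\in U_{ij}$ and $l\in U_{ji}$ lie in the same component of $G-\{i,j\}$.*

*Proof.* (a) Equation (5) holds for every standard $g$. Expansions are unique, so the coefficient of $x_k$ in $s_i-s_j$ is the negative of that of $x_l$ for all $k\in U_{ij}$ and $l\in U_{ji}$. Hence the $\beta_k$ are equal.

(b) Every component of $G-\{i,j\}$ contains an opponent of $i$ and an opponent of $j$. So it contains a common opponent, or it meets both $U_{ij}$ and $U_{ji}$. We can therefore choose a standard $g$, respecting the prescribed value, such that every component contains some $k\in O_i$ together with $g(k)$.

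By Proposition 2, $u^g_{ij}=\sum\pi_ps_p$ for some numbers $\pi_p$. The coefficient of $a_{pp'}$ in this form is $\pi_p-\pi_{p'}$, so $\pi$ is constant on each component. For the chosen $k$ in a component,
$$\pi_i-\pi_k=\alpha_k=\pi_{g(k)}-\pi_j=\pi_k-\pi_j .$$
Thus $\pi$ equals $(\pi_i+\pi_j)/2$ outside $\{i,j\}$. Since the scores sum to zero, $u^g_{ij}$ is a multiple of $s_i-s_j$. Its signs show that the multiple is positive. ∎

**Proposition 3.** *If $G$ is not round-robin, then (6) holds for all $i,j$ with the same $\gamma,\beta>0$.*

*Proof.* *Case 1: $G$ has no cut vertex.* Expand $s_i=\sum_kh_{ik}x_k$ with $\sum_kh_{ik}=0$. By Lemma 10(b), $h_{ik}=h_{jk}$ whenever $k\notin\{i,j\}$ and $m_{ik}=m_{jk}$. Every object has both an opponent and a non-opponent. So there are unique numbers $\kappa_k,b_k,\gamma_k$ such that
$$h_{ik}=\kappa_k-b_km_{ik}\quad(i\ne k),\qquad h_{kk}=\kappa_k+\gamma_k .$$

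Let $k,l$ be adjacent, and suppose that their closed neighbourhoods differ. By regularity there exist $i\in U_{kl}$ and $j\in U_{lk}$. Then $k\in U_{ij}$ and $l\in U_{ji}$, and these two lie in one component of $G-\{i,j\}$. Apply (5) with $g(k)=l$. Comparing the coefficients of $x_k$ and $x_l$ gives $b_k=\beta_k=b_l>0$.

Suppose instead that $k$ and $l$ have the same closed neighbourhood. As $G$ is connected and not complete, they have a common opponent $p$ with a different closed neighbourhood. Then $b_k=b_p=b_l>0$.

By connectedness, all the $b_k$ equal one number $\beta>0$. The row sums give $\gamma_i=\beta d-\sum_k\kappa_k$, so all the $\gamma_i$ equal one number $\gamma$. It is positive by (5) for a nonadjacent pair. This proves (6).

*Case 2: $G$ has a cut vertex.* Then $d\ge3$. Take two ends $B,B'$, with objects $r,h\in B$ and $r',h'\in B'$ from Lemma 9. Let $\gamma,\beta$ be the constants of Lemma 10(a) for $(r,r')$.

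Let $i\notin B'$ and $i\ne r$. The form $s_i-s_r$ satisfies (5): by rigidity if $i\notin B$, and by Lemma 10(b) if $i\in B$. Its expansion therefore contains neither $x_{r'}$ nor $x_{h'}$. Hence these two forms have the same coefficients in $s_i-s_{r'}$ as in $s_r-s_{r'}$, namely $-\gamma$ and $\beta$. So the constants of Lemma 10(a) for $(i,r')$ are again $\gamma$ and $\beta$.

Symmetrically, (6) holds with these constants for $(i,r)$ whenever $i\notin B$. Every object lies outside $B$ or outside $B'$, so $s_i-\gamma x_i+\beta y_i$ does not depend on $i$. ∎

### 3.4 The characterization

**Theorem 1.** *Fix a Swiss schedule with $d$ comparisons per object.*

*(a) A rule satisfies $AC$, $SC$, $SYM$ and $CON$ if and only if it ranks by $\mathbf z(\mu)$ for some $\mu>-d$ such that $-\mu$ is not a positive eigenvalue of $L$.*

*(b) A rule satisfies these four axioms and $CL$ if and only if it is least squares or generalized row sum with some $\varepsilon>0$.*

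*The parameter is unique unless the schedule is round-robin.*

*Proof.* Lemma 3 shows that these rules satisfy the axioms, and Lemma 1 gives uniqueness. Conversely, take a rule satisfying the four axioms.

On a round-robin schedule every $U_{ij}$ is empty. Lemma 10(b) shows that the rule is the score, and so is $\mathbf z(\mu)=\mathbf s/(n+\mu)$ for every $\mu>-d$. Assume now that the schedule is not round-robin.

(a) Subtract a common form from the $x_i$ so that $\sum x_i=0$. By Proposition 3, the forms $s_i-\gamma x_i+\beta y_i$ are all equal. Their sum is zero, so they vanish. Therefore
$$\mathbf s=\gamma\mathbf x-\beta M\mathbf x=(L+\mu I)(\beta\mathbf x),\qquad\mu=\gamma/\beta-d>-d .$$
As $\mathbf s$ maps $V$ onto $\mathbf e^\perp$, the matrix $L+\mu I$ is invertible on $\mathbf e^\perp$. Hence $\beta\mathbf x=\mathbf z(\mu)$.

(b) Suppose that $\mu<0$, and choose a non-cut vertex $i$. Let $\mathbf z\in\mathbf e^\perp$ equal a positive constant on $O_i\cup\{i\}$ and a negative constant elsewhere. The vector $\mathbf s=(L+\mu I)\mathbf z$ has $s_i=\mu z_i<0$.

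Put $a_{ik}=s_i/d$ for all $k\in O_i$. Since $G-i$ is connected, the other results can be chosen so that the score vector is $\mathbf s$. After scaling down, this is a ranking problem where $i$ loses to every opponent and no object is above $i$. So $CL$ forces $\mu\ge0$. ∎

Repeated comparisons cannot be allowed in Theorem 1(a).

**Example 1.** Take a four-cycle whose multiplicities are alternately 1 and 2. Obtain $\tilde M$ from $M$ by replacing 1 with $0.1$ and 2 with $0.5$, and rank by the solution of $\mathbf x=\mathbf s+\tilde M\mathbf x$. This linear rule satisfies $AC$, $SYM$ and $CON$.

For $SC$, suppose that the opponent ratings $\{u,w,w\}$ dominate $\{u',w',w'\}$ under some bijection. Then either $u\ge u'$ and $w\ge w'$, or $w\ge u'>u\ge w'$. In both cases $0.1(u-u')+0.5(w-w')\ge0$, strictly if the domination is strict. Hence $SC$ holds.

The identity and the two perfect matchings of the cycle act linearly independently on $\mathbf e^\perp$. So $I-\tilde M$ is not proportional to any $L+\mu I$ there. By Lemma 1, the rule is not a Laplacian rating.

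## 4 The general domain

From now on, a ranking method is defined on all connected ranking problems.

### 4.1 Generalized row sum

**Theorem 2.** *A ranking method on the connected ranking problems satisfies $AC$, $SC$, $CON$, $CL$ and $RI$ if and only if it is least squares, or generalized row sum with the same $\varepsilon>0$ for all problems.*

*Proof.* These methods satisfy the axioms by Lemma 3. Conversely, a problem with $A=0$ is a replica of a one-object problem, so $RI$ implies $SYM$. By Theorem 1, on each Swiss schedule $G$ that is not round-robin, the method ranks by $\mathbf z(\mu_G)$ for a unique $\mu_G\ge0$.

Say that such a $G$ *covers* $(N,M)$ if its objects can be partitioned into classes with the numbers of comparisons required in Definition 9. Every problem on $(N,M)$ then has a replica on $G$. Both the method and $\mathbf z(\mu_G)$ satisfy $RI$, so the method ranks by $\mathbf z(\mu_G)$ on $(N,M)$.

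The Cartesian product of two such schedules $G,G'$ is again Swiss and not round-robin, and it covers both. Hence $\mu_G=\mu_{G'}$.

It remains to cover an arbitrary schedule $(N,M)$. Number its objects, put $D=2+\max d_i$, and choose an even $p>D+1$. On $N\times\mathbb Z_p$, join $(i,a)$ to $(j,a+t)$ for all $i<j$, $a\in\mathbb Z_p$ and $0\le t<m_{ij}$. Inside $\{i\}\times\mathbb Z_p$, place a connected circulant graph of degree $D-d_i$. It exists because $2\le D-d_i<p$ and $p$ is even. The outcome is a Swiss schedule of degree $D$, not round-robin, which covers $(N,M)$. ∎

**Corollary 1.** *If $AC$ is strengthened to $RCS$ in Theorem 2, only least squares remains.*

*Proof.* The rating $\mathbf z(\mu)$ of $(N,2A,2M)$ is the rating $\mathbf z(\mu/2)$ of $(N,A,M)$. Lemmata 1 and 2 give $\mu=\mu/2$. ∎

### 4.2 Least squares

Throughout this subsection, a method satisfying $AC$, $SC$ and $BPI$ is fixed. Continuity is not available, so Section 3 will not be used. Instead, paths attached to the objects will serve as a measuring scale.

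**Lemma 11.** *If the schedule is an unweighted tree, the ranking is the least squares ranking.*

*Proof.* On such a tree, $q_i-q_j$ is the sum of the results along the path from $i$ to $j$. By $BPI$, it suffices to compare the endpoints of a path $v_0,\dots,v_p$ with results $t_h=a_{v_{h-1}v_h}$.

Let $p=1$. If $t_1\ge0$ and $v_1\succ v_0$, or if $t_1>0$ and $v_1\succeq v_0$, then $SC$ gives $v_0\succ v_1$, a contradiction. The same holds with the two objects exchanged, so they are ordered by the sign of $t_1$.

If $p=2$ and $t_1+t_2=0$, the endpoints have the same result against the same opponent. They are tied by $SC$.

Now let $p$ be arbitrary. By $BPI$ and transitivity, $\mathbf t=\mathbf 0$ gives a flat ranking, so Lemma 4 applies. For the same reason, the endpoints are tied if $\mathbf t$ has two opposite consecutive entries and zeros elsewhere. They are ordered by the sign of $t_1$ if all other entries are zero. Every $\mathbf t$ is a sum of vectors of the first kind and the vector $(\sum t_h,0,\dots,0)$. Additivity completes the proof. ∎

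Let $P$ be a ranking problem, $v$ one of its objects, and $t\in\mathbb R$. Attach to $v$ a new unweighted path whose results, read from the free endpoint towards $v$, sum to $t$. Call the free endpoint a *marker* $\langle v,t\rangle$. The object $v$ itself counts as a marker $\langle v,0\rangle$.

By $BPI$, further attachments do not change the order of the objects already present. By $BPI$ and Lemma 11, two markers with the same label are tied when attached together. Any two realizations of a pair of labels can be compared with a third one built from unused objects. Hence the method induces a well-defined weak order on the labels $N\times\mathbb R$.

**Lemma 12.** *The order of the markers has the following properties.*

*(a) $\langle v,t\rangle\succeq\langle v,t'\rangle$ if and only if $t\ge t'$.*

*(b) For every real $c$, $\langle v,t\rangle\succeq\langle w,t'\rangle$ if and only if $\langle v,t+c\rangle\succeq\langle w,t'+c\rangle$.*

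*(c) The order is unchanged if another problem is attached to $P$ at a single object.*

*Proof.* Parts (a) and (c) follow from Lemma 11 and $BPI$. For (b) with $|c|\le1$, prolong both paths by one comparison with result $c$. Each new endpoint has a single opponent, so $SC$ orders the new endpoints as the old ones. Repetition gives every $c$. ∎

**Definition 11.** A problem is *exact* if all the markers $\langle v,-q_v\rangle$ are tied. The *record* of an object $v$ is the multiset of pairs $(\bar a_{vk},\,q_k-q_v)$, $k\in O_v$.

In an exact problem $v\sim\langle w,q_v-q_w\rangle$ for all $v,w$. By Lemma 12(a), its ranking is the least squares ranking. Unweighted trees are exact by Lemma 11. A problem with $\mathbf q=\mathbf 0$ and a flat ranking is exact by definition.

The next result shows that exactness can be verified one object at a time.

**Proposition 4.** *Suppose that each object of $P$ has the same record as an object of some exact unweighted problem disjoint from $P$. Then $P$ is exact.*

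*Proof.* Suppose not. By connectedness, some object $v$ with a highest marker $\langle v,-q_v\rangle$ has an opponent $k$ whose marker $\langle k,-q_k\rangle$ is strictly lower. Lemma 12(b) gives
$$\langle v,q_k-q_v\rangle\succeq k\qquad\text{for all }k\in O_v,$$
with at least one strict relation.

Let $v'$ have the same record in an exact problem $P'$, and let $k'$ be the opponent of $v'$ corresponding to $k\in O_v$. Exactness of $P'$ gives $k'\sim\langle v',q_k-q_v\rangle$.

Join $P$ and $P'$ by a new object that draws once with $v$ and once with $v'$. In the joined problem $v\sim v'$, by $BPI$ and Lemma 11. Lemma 12 yields
$$k'\sim\langle v',q_k-q_v\rangle\sim\langle v,q_k-q_v\rangle\succeq k,$$
strictly for at least one $k$. Match $k'$ with $k$, and the new object with itself. Corresponding results are equal, so $SC$ gives $v'\succ v$, a contradiction. ∎

The classes of problems considered below are closed under renaming the objects, so disjointness can always be arranged.

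**Lemma 13.** *The following problems are exact:*

*(a) every problem whose results are a gradient, $a_{ij}=m_{ij}(\pi_i-\pi_j)$;*

*(b) every unweighted problem whose results equal a constant $t$ along one directed cycle and are zero on the other edges.*

*In particular, $SYM$ holds.*

*Proof.* (a) Here $q_k-q_v=-\bar a_{vk}$. Each record is therefore that of the centre of an unweighted star, and Proposition 4 applies. The case $A=0$ is $SYM$.

(b) First let the whole schedule of $P$ be the cycle. Take a disjoint copy $P'$, a top object $v$ of $P$, and a bottom object $v'$ of $P'$. Join them through a new object as above.

Then $v\sim v'$, so every object of $P'$ is weakly above every object of $P$. The results of $v$ and $v'$ are the same. If an opponent of $v$ in $P$ were strictly below $v$, then $SC$ would give $v'\succ v$. Thus the opponents of every top object of $P$ are top objects, and the ranking of $P$ is flat.

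It stays flat if leaves are attached by draws. Since $\mathbf q=\mathbf 0$, these cycles with leaves are exact. In the general case of (b), each record occurs in one of them or in a star of draws. Apply Proposition 4. ∎

**Lemma 14.** *Every unweighted problem is exact.*

*Proof.* Fix the schedule and a large integer $p$. Given $A$, attach to each object $v$ a path of length $p$ with all results equal to $-q_v/p$. The enlarged results matrix depends linearly on $A$, and $A$ is exact if and only if all free endpoints are tied.

Apply $AC$ and Lemma 4 on the enlarged schedule. They show that the average of two exact results matrices is exact, and that $A$ is exact whenever $A/2$ is.

Every $A$ is the sum of the gradient of $\mathbf q$ and a matrix with zero scores. The latter is a circulation, hence a sum of constant circulations along cycles. Adding zero terms if necessary, write $A$ as a sum of $2^h$ terms of these two kinds.

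For large $h'$, each term multiplied by $2^{-h'}$ is feasible, and it is exact by Lemma 13. Their average $2^{-h-h'}A$ is exact, and hence so is $A$. ∎

**Theorem 3.** *Least squares is the only ranking method on the connected ranking problems that satisfies $RCS$, $SC$ and $BPI$. The same holds with $AC$ in place of $RCS$.*

*Proof.* Least squares satisfies the axioms by Lemma 3. By Lemma 2, it remains to show that $AC$, $SC$ and $BPI$ force the least squares ranking in every problem $P$.

$SYM$ holds by Lemma 13. So Lemma 4 allows us to halve the results repeatedly without changing either ranking.

Fix an object $v$, and put $\delta_k=q_k-q_v$ for $k\in O_v$. The least squares equation at $v$ is
$$\sum_{k\in O_v}(\bar a_{vk}+\delta_k)=0.\tag{7}$$

Build an unweighted problem with objects $v'$, $v''$ and a separate object $k'$ for each element $k$ of the multiset $O_v$. Each $k'$ meets $v'$ and $v''$, with results
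$$a_{v'k'}=\bar a_{vk},\qquad a_{v''k'}=-\bar a_{vk}-2\delta_k .$$
After sufficiently many halvings, these results lie in $[-1,1]$ for every $v$.

Give $v'$ and $v''$ the rating $0$, and give $k'$ the rating $\delta_k$. The least squares equations hold at $v'$ and $v''$ by (7). At $k'$ both sides equal $2\delta_k$. So $v'$ has the same record as $v$.

The new problem is exact by Lemma 14. Proposition 4 shows that $P$ is exact. ∎

**Remark 1.** Csató (2019a) states $SC$ by splitting a problem into unweighted rounds and matching the opponents round by round. Theorems 1–3 also hold for that version. The methods satisfy it by (1), and the two versions agree on unweighted problems. On other problems, the proofs apply $SC$ only to two nonadjacent objects, one of which has no repeated comparison. Matched comparisons can then be placed in the same round.

### 4.3 Independence of the axioms

**Proposition 5.** *No axiom can be omitted from Theorem 2 or Theorem 3.*

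*Proof.* Consider the following methods.

1. The *score* satisfies all axioms of Theorem 2 except $SC$, which it violates by Csató (2019a). The *flat* method, which ties all objects, satisfies $RCS$ and $BPI$ but not $SC$.

2. *Generalized row sum with $\varepsilon=1/m$* satisfies $RCS$, $SC$, $CON$ and $CL$ by Lemmata 2 and 3. It differs from least squares by Lemma 1. So it violates $RI$ by Corollary 1 and $BPI$ by Theorem 3.

3. The *lexicographic* method takes the generalized row sum ranking for all sufficiently small $\varepsilon>0$. This is well defined because the ratings are rational functions of $\varepsilon$. The method inherits $AC$, $SC$, $CL$ and $RI$, and it is invariant under doubling. It refines the score. Least squares does not, as a path with results $(1/4,1)$ shows. By Corollary 1, the method violates $CON$.

4. For a transcendental $\mu\in(-1,0)$, the rating $\mathbf z(\mu)$ is defined on every schedule. It satisfies $AC$, $SC$, $CON$ and $RI$ by Lemma 3. It violates $CL$ by Theorem 1.

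5. The *cubic* method ranks by the solution $\mathbf x\in\mathbf e^\perp$ of $\sum_km_{ik}(x_i-x_k)^3=s_i$, $i\in N$. This is the unique minimizer on $\mathbf e^\perp$ of the strictly convex, coercive function $\frac14\sum_{i<k}m_{ik}(x_i-x_k)^4-\mathbf s^\top\mathbf x$, and it is continuous in $\mathbf s$. The properties $CL$, $RI$ and $BPI$ follow as in Lemma 3.

   Under the premises of $SC$, $x_i\le x_j$ gives $s_i\le s_j\le s_i$. This forces $x_i=x_j$ and equality in every premise, so $SC$ holds.

   On a path with results $(1,-1/4,-1/4)$, the method orders the endpoints by the sign of $1-2\cdot4^{-1/3}<0$, unlike least squares. By Theorem 3, it violates $AC$ and $RCS$. ∎

## 5 Conclusions

**Table 1.** Ranking methods and axioms on the connected ranking problems

| Method | $AC$ | $RCS$ | $SC$ | $CON$ | $CL$ | $RI$ | $BPI$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| Least squares | ✔ | ✔ | ✔ | ✔ | ✔ | ✔ | ✔ |
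| Generalized row sum, fixed $\varepsilon$ | ✔ | ✘ | ✔ | ✔ | ✔ | ✔ | ✘ |
| Generalized row sum, $\varepsilon=1/m$ | ✔ | ✔ | ✔ | ✔ | ✔ | ✘ | ✘ |
| Lexicographic | ✔ | ✔ | ✔ | ✘ | ✔ | ✔ | ✘ |
| $\mathbf z(\mu)$, transcendental $\mu\in(-1,0)$ | ✔ | ✘ | ✔ | ✔ | ✘ | ✔ | ✘ |
| Cubic | ✘ | ✘ | ✔ | ✔ | ✔ | ✔ | ✔ |
| Score | ✔ | ✔ | ✘ | ✔ | ✔ | ✔ | ✘ |
| Flat | ✔ | ✔ | ✘ | ✔ | ✘ | ✔ | ✔ |

Table 1 collects the properties of the methods discussed. Result consistency was proposed as a weakening of additivity that some reasonable methods can satisfy. Combined with self-consistency, it turns out to be close to determining the method. On a Swiss schedule, an organizer who also accepts symmetry, continuity and the Condorcet loser condition has only one number to choose. On the general domain, bridge player independence alone leaves only least squares.

Two questions remain open. The proofs rely on real-valued results, so the domain where each comparison is a win, a draw or a loss needs a separate analysis. It would also be interesting to describe the rules that appear in Theorem 1 when continuity is dropped. They include the lexicographic method, which on a Swiss schedule ranks by the score and breaks ties first by the total score of the opponents.

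## References

Altman, A. and Tennenholtz, M. (2005). Ranking systems: the PageRank axioms. In *Proceedings of the 6th ACM Conference on Electronic Commerce*, 1–8.

Brozos-Vázquez, M., Campo-Cabana, M. A., Díaz-Ramos, J. C., and González-Díaz, J. (2008). Ranking participants in tournaments by means of rating functions. *Journal of Mathematical Economics*, 44. arXiv:math/0601053.

Chebotarev, P. (1989). An extension of the method of string sums for incomplete pairwise comparisons. *Automation and Remote Control*, 50(8):1103–1113.

Chebotarev, P. (1994). Aggregation of preferences by the generalized row sum method. *Mathematical Social Sciences*, 27(3):293–320.

Chebotarev, P. and Shamis, E. (1997). Constructing an objective function for aggregating incomplete preferences. In Tangian, A. and Gruber, J., editors, *Constructing Scalar-Valued Objective Functions*, 100–124. Springer.

Chebotarev, P. and Shamis, E. (1998). Characterizations of scoring methods for preference aggregation. *Annals of Operations Research*, 80:299–332.

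Csató, L. (2015). On the additivity of preference aggregation methods. arXiv:1512.00421.

Csató, L. (2017). On the ranking of a Swiss system chess team tournament. *Annals of Operations Research*, 254. arXiv:1507.05045.

Csató, L. (2018). Characterization of the row geometric mean ranking with a group consensus axiom. *Group Decision and Negotiation*, 27(6):1011–1027.

Csató, L. (2019a). An impossibility theorem for paired comparisons. *Central European Journal of Operations Research*, 27. arXiv:1612.00186.

Csató, L. (2019b). Some impossibilities of ranking in generalized tournaments. *International Game Theory Review*, 21. arXiv:1701.06539.

Csató, L. and Tóth, Cs. (2020). University rankings from the revealed preferences of the applicants. *European Journal of Operational Research*, 286. arXiv:1810.04087.

Gilboa, I. and Schmeidler, D. (2003). Inductive inference: an axiomatic approach. *Econometrica*, 71(1):1–26.

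González-Díaz, J., Hendrickx, R., and Lohmann, E. (2014). Paired comparisons analysis: an axiomatic approach to ranking methods. *Social Choice and Welfare*, 42(1):139–169.

Jiang, X., Lim, L.-H., Yao, Y., and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127(1):203–244.

Nitzan, S. and Rubinstein, A. (1981). A further characterization of Borda ranking method. *Public Choice*, 36(1):153–158.

Slutzki, G. and Volij, O. (2005). Ranking participants in generalized tournaments. *International Journal of Game Theory*, 33(2):255–270.

Smith, J. H. (1973). Aggregation of preferences with variable electorate. *Econometrica*, 41(6):1027–1041.

Young, H. P. (1974). An axiomatization of Borda's rule. *Journal of Economic Theory*, 9(1):43–52.

Young, H. P. (1975). Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28(4):824–838.
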